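# SHARP ENSEMBLE-SIZE RATES FOR ADAPTIVE ENSEMBLE CONDITIONAL SCORE FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive ensemble conditional score filter (AECSF) drives $J$ reverse-diffusion particles with scores computed from $M$ shared proposals, which those same particles help to resample. Its existing analysis bounds the endpoint error linearly in the root-mean-square score error, under a Lipschitz assumption, and gives no rate for unbounded proposals. We prove a dimension-free total variation inequality in which only the bias of the score enters linearly. It needs no Lipschitz condition and allows arbitrary feedback and dependence across steps. For AECSF, it places any $n$ reverse trajectories within $O(n/M)$ of the numerical reference when the proposal tails are sufficiently light. If $J\ge M$ and the step sizes and initial signal are small, the same rate holds for Langevin proposals, Gaussian forecasts of any covariance, and likelihoods bounded below. In general, guided resampling can slow convergence. The worst-case rate is $M^{-\Theta(1/v)}$ at large sub-Gaussian scale $v$, and a negative power of $\log M$ under polynomial moments. Lower bounds establish these slow regimes and the optimality of $n/M$.

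## 1 INTRODUCTION

An ensemble filter converts forecast samples and a new observation into approximate posterior samples. Score filters perform this conversion by reverse diffusion, with a score computed from finitely many states (Bao et al., 2024). Their accuracy depends on how the sampling error of these states reaches the output.

In AECSF (Zhang et al., 2026), the score comes from one weighted proposal ensemble that persists throughout the reverse run. The reverse particles determine the resampling probabilities, and importance weights correct for this selection. Score errors are therefore shared between particles, correlated across steps, and dependent on the points at which they are evaluated. The correction weights are also unbounded.

Theorem C.4 of Zhang et al. bounds the $W_2$ endpoint error by a sum of root-mean-square score errors multiplied by products of Lipschitz constants. For compactly supported proposals in dimension $d$, combining it with their Proposition C.2 gives at best the rate $M^{-1/(d+2)}$. Even an optimal Monte Carlo score estimate would give only $M^{-1/2}$ in that theorem. For unbounded proposals, their Proposition C.4b gives weak convergence on a fixed grid, without a rate.

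We analyze the same algorithm against the same numerical reference. A change of measure lets a few tagged particles follow the reference dynamics while they continue to guide the proposals. The leading score fluctuation then has conditional mean zero and drops out of their law. The contributions are:

- **An endpoint inequality** that is linear in the score bias and quadratic in its fluctuation (Theorem 1).
- **Rates for arbitrary move kernels and every $J$**, with polynomial dependence on the number of steps. For compact support, the $W_2$ rate improves from $M^{-1/(d+2)}$ to $M^{-1}$ (Theorem 2).
- **The rate $n/M$ for unbounded Langevin proposals** when $J\ge M$ (Theorem 3).
- **Lower bounds** for the fast rate, the slow rates, and the dependence on dimension (Theorem 5).

## 2 RELATED WORK

**Training-free diffusion sampling and filtering.** The closest work is Zhang et al. (2026), from which we take the algorithm, the reference, and the unbiasedness identity (4). Young et al. (2026) analyze score estimation with a separate auxiliary ensemble for each sample. Wang and Zhang (2026) obtain an $O(1/M)$ total variation Monte Carlo error for Schrödinger–Föllmer samplers that draw fresh Gaussian samples at each step. Here the samples persist, are shared, and are selected by the trajectories they drive.

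**Diffusions with inexact drift.** Girsanov bounds for diffusion models are linear in the $L^2$ score error (Chen et al., 2023; Benton et al., 2024). Giapitzakis et al. (2026) separate first- and second-order effects of a deterministic score error. Das et al. (2023) show that independent minibatch noise is largely hidden by Langevin noise. Vardanyan and Dalalyan (2027) separate bias from fluctuation in $W_2$, using independent seeds at each step. Theorem 1 requires no independence between the errors at different steps.

**Particle approximations.** The $1/M$ bias of self-normalized importance sampling is classical (see Agapiou et al., 2017). Sharp propagation of chaos is known for Feynman–Kac particles (Del Moral et al., 2007) and mean-field diffusions (Lacker, 2023). Corrected selection goes back to Pitt and Shephard (1999). We use the martingale decomposition of Del Moral (2004), and the idea of changing the drift of only a few particles, as in Jabir et al. (2018). The additional difficulty here is to control unbounded correction weights generated by a second particle system.

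## 3 FILTERING PROBLEM AND ADAPTIVE SAMPLER

Consider one analysis update in $\mathbb R^d$, with forecast $\pi^f$, likelihood scaled so that $0<g\le1$, and posterior $\pi^a\propto g\pi^f$. For $\epsilon_a,\epsilon_b\in(0,1)$, the noising schedule is
$$a(\theta)=1-(1-\epsilon_a)\theta,\qquad \sigma^2(\theta)=\epsilon_b+(1-\epsilon_b)\theta,\qquad r^2=(\sigma^2)'-2\sigma^2a'/a.$$
Take a grid $1=\theta_1>\dots>\theta_{K+1}=0$ with steps $\delta_k=\theta_k-\theta_{k+1}$ and mesh $\delta=\max_k\delta_k$. A subscript $k$ on a schedule function means evaluation at $\theta_k$. Put $\varrho_0=0$, $\varrho_k=1-\theta_k$, and
$$G_k=g^{\varrho_k-\varrho_{k-1}},\qquad \mathcal K_k(x,z)=e^{-\|x-a_kz\|^2/(2\sigma_k^2)},\qquad F_{k,x}=\mathcal K_k(x,\cdot)\,g^{1-\varrho_k}.$$

**Proposals.** Write $\widehat\Gamma_k=\sum_{m=1}^Mu_{k,m}\delta_{z_{k,m}}$ for the unnormalized proposal measure, with $M\ge2$. Initially $u_{0,m}=1/M$, and the $z_{0,m}$ are independent with average law $\eta_0$. This covers both independent forecast draws and a forecast ensemble on which one has conditioned.

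The move kernels $Q_k$ and the resampling stages are deterministic. Stage 1 has neither movement nor resampling. At a stage without resampling, each weight is multiplied by $G_k$ and each proposal then moves independently by $Q_k$. At a resampling stage, set
$$\omega_k=\frac{G_k\widehat\Gamma_{k-1}}{\widehat\Gamma_{k-1}(G_k)},\qquad H_k(z)=\frac1J\sum_{j=1}^J\frac{\mathcal K_k(X^j_{k-1},z)}{\omega_k(\mathcal K_k(X^j_{k-1},\cdot))},\tag{1}$$
where $X^j_{k-1}$ are the current reverse particles. Draw $M$ ancestors from $H_k\omega_k$ by stratified or multinomial sampling. A descendant of $z$ receives weight $\widehat\Gamma_{k-1}(G_k)/(MH_k(z))$ and moves independently by $Q_k$. After normalization, these are the AECSF weights.

**Reverse particles and reference.** Define $T_kf=G_kQ_kf$, $T_{i,k}=T_{i+1}\cdots T_k$, and $\Gamma_k=\eta_0T_{0,k}$. The estimated and reference conditional means are
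$$\widehat D_k(x)=\frac{\widehat\Gamma_k(zF_{k,x})}{\widehat\Gamma_k(F_{k,x})},\qquad D_k(x)=\frac{\Gamma_k(zF_{k,x})}{\Gamma_k(F_{k,x})}.$$
The Euler updates with unclipped Tweedie scores are
$$\begin{aligned}X^j_k&=A_kX^j_{k-1}+B_k\widehat D_k(X^j_{k-1})+\gamma_k\xi^j_k,\\ Y^j_k&=A_kY^j_{k-1}+B_kD_k(Y^j_{k-1})+\gamma_k\xi^j_k,\qquad Y_0^j=X_0^j,\end{aligned}\tag{2}$$
where
$$A_k=1-\delta_k(a'_k/a_k+r_k^2/\sigma_k^2),\qquad B_k=\delta_kr_k^2a_k/\sigma_k^2,\qquad \gamma_k=r_k\sqrt{\delta_k}.$$
The $\xi^j_k$ are independent standard Gaussians. These noises, the initial reverse ensemble, and the random seeds used for the proposals are mutually independent. For $1\le n\le J$, we study
$$\mathcal E_n=\operatorname{TV}\big(\mathcal L(X^{1:n}_{0:K}),\mathcal L(Y^{1:n}_{0:K})\big).$$

**Assumption A.** There are $c_0,\rho_0,C_0>0$ such that $\Gamma_k(g1_{\{\|z\|\le\rho_0\}})\ge c_0$ for all $k$, and $\mathbb Ee^{\|X_0^j\|^2/4}\le C_0$ for all $j$.

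For continuous $g$, the first condition follows from the moment hypotheses of Proposition C.1a of Zhang et al. The second holds for standard Gaussian initialization and for its componentwise standardization.

Unless stated otherwise, the positive constants $c,\kappa$ depend only on $(\epsilon_a,\epsilon_b)$, while $C$ may also depend on $d$ and the constants in the hypotheses. Their values can change between occurrences.

## 4 ENDPOINT ERROR OF THE ADAPTIVE FILTER

### 4.1 Bias and fluctuation

The first result applies to any Gaussian recursion with a random drift error. Let $\Xi$ be an arbitrary random element, and let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors, independent of $(X_0,\Xi)$. For measurable $\Psi_k,e_k$ and $\gamma_k>0$, set $Y_0=X_0$ and
$$X_k=\Psi_k(X_{k-1})+\gamma_k\big[e_k(X_{0:k-1},\Xi)+\xi_k\big],\qquad Y_k=\Psi_k(Y_{k-1})+\gamma_k\xi_k.$$

**Theorem 1 (second-order endpoint control).** Let $\tilde e_k$ be any square-integrable functions of $(Y_{0:k-1},\Xi)$. Put $b_k=\mathbb E[\tilde e_k\mid Y_{0:k-1}]$ and
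$$\mathsf b=\min\Big\{\Big(\sum_k\mathbb E\|b_k\|^2\Big)^{1/2},\ \sum_k\mathbb E\|b_k\|\Big\},\qquad \mathsf v=\sum_k\mathbb E\|\tilde e_k\|^2.$$
Let $\mathsf p$ be the probability that $\tilde e_k\ne e_k(Y_{0:k-1},\Xi)$ for some $k$. Then
$$\operatorname{TV}\big(\mathcal L(X_{0:K}),\mathcal L(Y_{0:K})\big)\le\tfrac12\mathsf b+\mathsf v+\tfrac32\mathsf p.\tag{3}$$

For $\tilde e=e$, the usual Girsanov–Pinsker bound is $\frac12\sqrt{\mathsf v}$. In (3), a conditionally centered error costs only $\mathsf v$, even if the same random error is reused at every step. The freedom to choose $\tilde e$ permits truncation. The proof is in Appendix A.

### 4.2 Rates for arbitrary proposal moves

Let $\mathcal T(\rho)=\max_k\Gamma_k(\{\|z\|>\rho\})$.

**Theorem 2 (ensemble-size rates).** Under Assumption A, the following hold for every grid, resampling schedule, $M$, and $1\le n\le J$.

(a) If $\max_k\Gamma_k(e^{\|z\|^2/v})\le C_1$, then
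$$\mathcal E_n\le CnK^2M^{-\min\{1,\,c/v\}}.$$

(b) Without a moment condition,
$$\mathcal E_n\le CnK^2\big[M^{-1}+\mathcal T(c\sqrt{\log M})\big]^c.$$
In particular, bounded $p$th moments give $\mathcal E_n\le CnK^2(\log M)^{-cp}$.

(c) If every $\Gamma_k$ is supported in $\{\|z\|\le\rho_0\}$, then $\mathcal E_n\le CnK^2/M$ and, for every $j$,
$$W_2\big(\mathcal L(X_K^j),\mathcal L(Y_K^j)\big)\le C'/M,$$
where $C'$ may also depend on the grid.

No bound on the correction weights is assumed. Appendix B gives the proof.

### 4.3 Langevin proposals with $J\ge M$

Part (a) gives $1/M$ only for small $v$. This restriction can be removed when the reverse ensemble is as large as the proposal ensemble, as in the configuration $J=M$ used by Zhang et al.

**Assumption B.** The likelihood satisfies $\inf g>0$, and the $X_0^j$ are independent standard Gaussians. The initial proposals are independent copies of $\bar Z+\zeta$, where $\bar Z\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $\zeta$ is bounded. Each $Q_k$ consists of finitely many steps, possibly none, of the form
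$$z\mapsto z-\tfrac h2\Sigma^{-1}z+b(z)+\sqrt h\,\xi,\qquad \xi\sim\mathcal N(0,\mathbf I),$$
where the bounded measurable function $b$ may vary between steps.

This includes unadjusted Langevin moves for arctangent observations with Gaussian noise, when the forecast is Gaussian or a finite Gaussian mixture with common covariance.

**Theorem 3 (first-order rate at any forecast covariance).** For every $\Sigma\succ0$ and $\epsilon_b$ there is $\epsilon_*>0$ with the following property. For each $\epsilon_a\le\epsilon_*$ there is $\delta_*>0$ such that Assumption B and $\max\{h,\delta\}\le\delta_*$ imply
$$\mathcal E_n\le Cn/M\qquad\text{for all }J\ge M,\ 1\le n\le J.$$
Here $C$ depends on the model and the grid, but not on $n$, $J$ or $M$.

The reverse particles have wider tails than the scaled proposals. They can therefore keep $H_k$ from becoming small wherever proposals are likely to occur. Appendix C shows that this coverage survives the feedback between the two ensembles.

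### 4.4 Error relative to the posterior

For any target, the reference discrepancy can be added by the triangle inequality. For invariant moves, that discrepancy is controlled by a standard calculation, given in Appendix D.

**Corollary 4 (posterior error).** Suppose $\eta_0=\pi^f$, each $Q_k$ preserves $g^{\varrho_k}\pi^f$, $X_0^1\sim\mathcal N(0,\mathbf I)$, and $m_2=\pi^a(\|z\|^2)<\infty$. Then
$$\operatorname{TV}\big(\mathcal L(X_K^1),\ \pi^a*\mathcal N(0,\epsilon_b\mathbf I)\big)\le\mathcal E_1+\tfrac12\epsilon_a\sqrt{m_2}+C\sqrt\delta .$$

Here $\Gamma_k=g^{\varrho_k}\pi^f$, so the constants in Theorem 2(a,b) are independent of the grid. Thus $K$ and $M$ may grow together.

## 5 LOWER BOUNDS

Let $\mathcal E_n^{\rm end}\le\mathcal E_n$ be the total variation distance between the laws of the endpoints $X_K^{1:n}$ and $Y_K^{1:n}$.

**Theorem 5 (sharpness).** Fix a schedule and a grid with $K\ge2$. Take $g\equiv1$ and independent standard Gaussian $X_0^j$. Below, $c_*>0$ does not depend on $n,J,M,d$.

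(a) There is a model supported in $[-1,1]$ with
$$\mathcal E_n^{\rm end}\ge c_*\min\{1,n/M\}\qquad(2\le n\le J).$$
If $\delta$ is small enough, then $\mathcal E_1^{\rm end}$ and $W_2(\mathcal L(X_K^1),\mathcal L(Y_K^1))$ are both at least $c_*/M$ for large $M$.

(b) Suppose stage 2 resamples. There is $\kappa$ such that, for each $v>\kappa$ and all large $M$, some one-dimensional model satisfies
$$\max_k\Gamma_k(e^{z^2/v})\le2,\qquad \mathcal E_1^{\rm end}\ge c_*M^{-\kappa/v}\quad\text{for all }J\le M.$$
Likewise, for each $p>0$ and all large $M$, some model satisfies $\max_k\Gamma_k(|z|^p)\le1$ and $\mathcal E_1^{\rm end}\ge c_*(\log M)^{-p/2}$ for all $J\le M$. Assumption A holds uniformly in these examples.

(c) If $\delta$ is small enough, there are models with $\Gamma_K=\mathcal N(0,\mathbf I_d)$ for which $\mathcal E_1^{\rm end}\to1$ as $d\to\infty$ whenever $M\le e^{c_*d}$.

The proof is in Appendix E. The loss in (b) is caused by guidance: in the same models, stratified resampling from $\omega_k$ has zero error.

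## 6 DISCUSSION AND CONCLUSION

Under Theorem 2(c) or Theorem 3, the law of an AECSF member is within order $1/M$ of its reference, although the score typically fluctuates at order $M^{-1/2}$. With independent initialization, any $o(M)$ members are asymptotically independent. Moment conditions that suffice for consistency do not suffice for any polynomial rate.

Several limits remain. In the slow regimes, the upper and lower exponents agree only up to schedule-dependent factors. Theorem 3 uses the population covariance in the moves and does not cover a fitted covariance or standardized initialization. All results concern one assimilation cycle. Finally, Theorem 5(c) shows that guarantees for very small ensembles in high dimension need additional structure.

## A SECOND-ORDER ENDPOINT CONTROL

**Proof of Theorem 1.** Evaluate each $e_k$ at $(Y_{0:k-1},\Xi)$. Given $(X_0,\Xi)$, the density of the $X$-path with respect to the $Y$-path is the product of Gaussian ratios
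$$\mathsf L=\exp\sum_k\big(e_k\cdot\xi_k-\tfrac12\|e_k\|^2\big).$$
The distance in (3) therefore equals $\mathbb E(1-\mathbb E[\mathsf L\mid Y_{0:K}])_+$.

Let $S=\sum_k\tilde e_k\cdot\xi_k$, and let $\mathcal B$ be the event that $\tilde e_k\ne e_k$ for some $k$. Using $1-e^t\le-t$ off $\mathcal B$ and $1-\mathsf L\le1$ on $\mathcal B$ gives
$$1-\mathsf L\le-S+\tfrac12\sum_k\|\tilde e_k\|^2+1_{\mathcal B}(1+|S|).$$

The path $Y_{0:K}$ carries the same information as $(Y_{0:k-1},\xi_{k:K})$, and $\xi_{k:K}$ is independent of $(Y_{0:k-1},\Xi)$. Hence $\mathbb E[S\mid Y_{0:K}]=\sum_kb_k\cdot\xi_k$. This sum is centered and has absolute mean at most $\mathsf b$, so its negative part has mean at most $\mathsf b/2$.

Since $\mathbb ES^2=\mathsf v$, Cauchy–Schwarz bounds the distance by $\mathsf b/2+\mathsf v/2+\mathsf p+\sqrt{\mathsf p\mathsf v}$. This implies (3). ∎

## B ADAPTIVE PROPOSALS AND ENSEMBLE-SIZE RATES

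### B.1 The tagged system

In Appendices B and C, particles $1,\dots,n$ use $D_k$ in (2), so that $X^j=Y^j$ for $j\le n$. The others use $\widehat D_k$, and all $J$ particles enter (1). This is the system in which Theorem 1 evaluates the errors
$$e_k^j=\lambda_k(\widehat D_k-D_k)(Y^j_{k-1}),\qquad \lambda_k=B_k/\gamma_k\le\kappa,$$
when $\Xi$ consists of the proposal seeds and the untagged initial states and noises.

Let $\mathcal G=\mathcal F_{-1}$ be generated by all initial reverse states and all Euler noises. Let $\mathcal F_k$ also contain the proposal randomness through stage $k$. Then every $Y^j$ is $\mathcal G$-measurable and $H_k$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the $M$ new proposals, together with their ancestors and weights, are independent. The expected offspring counts cancel the factor $1/(MH_k)$, so
$$\mathbb E[\widehat\Gamma_k(f)\mid\mathcal F_{k-1}]=\widehat\Gamma_{k-1}(T_kf),\qquad \mathbb E[\widehat\Gamma_k(f)\mid\mathcal G]=\Gamma_k(f).\tag{4}$$
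These identities allow $f$ to be $\mathcal G$-measurable. We will apply them at $x=Y^j_{k-1}$ to
$$\varphi_{k,x}(z)=\frac{F_{k,x}(z)}{\Gamma_k(F_{k,x})}\big(1,\ z-D_k(x)\big)\in\mathbb R^{1+d}.$$

Call a measure $\mu$ *regular* if $\mu(1)\le2$ and $\mu(g1_{\{\|z\|\le\rho_0\}})\ge c_0/2$. Every $\Gamma_k$ is regular. Define
$$\Lambda_j=\|X_0^j\|+\max_k\Big\|\sum_{i\le k}\gamma_i\xi_i^j\Big\|,\qquad \bar\Lambda^2=\frac1J\sum_j\Lambda_j^2.$$
Since $\sum_i\gamma_i^2\le\kappa$, the inequalities of Doob and Jensen give
$$\mathbb Ee^{\Lambda_j^2/\kappa}+\mathbb Ee^{\bar\Lambda^2/\kappa}\le C.\tag{5}$$

**Lemma B.1 (growth bounds).** For regular $\mu$,
$$\mu(F_{k,x})\ge C^{-1}e^{-\kappa\|x\|^2},\qquad \mu(\|z\|F_{k,x})\le(C+\kappa\|x\|)\,\mu(F_{k,x}).$$
Consequently $\sup_z\|\varphi_{k,x}(z)\|\le Ce^{\kappa\|x\|^2}$ and $\Gamma_k(\|\varphi_{k,x}\|)\le C(1+\|x\|)$. Also $\|Y_k^j\|\le C+\kappa\Lambda_j$, and the same bound holds for $X_k^j$ if $\widehat\Gamma_1,\dots,\widehat\Gamma_k$ are regular.

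**Proof.** For the first bound, restrict the integral to $\|z\|\le\rho_0$. Under the probability measure proportional to $F_{k,x}\mu$, the mean of $1/\mathcal K_k(x,\cdot)$ is at most $2/\mu(F_{k,x})$. By Jensen's inequality, the mean of $\|x-a_kz\|^2$ is at most $2\sigma_k^2\log(2/\mu(F_{k,x}))$. This gives the second bound, and the bounds on $\varphi$ follow. The trajectory bounds follow from Gronwall's inequality, since $|A_k-1|+B_k\le\kappa\delta_k$ and $\sum_k\delta_k=1$. ∎

### B.2 Stopped proposal martingales

Let $\mathcal S$ consist of $1$, $g1_{\{\|z\|\le\rho_0\}}$, and at most one further function specified below. Set
$$\tau=\min\{k\ge0:\ |(\widehat\Gamma_k-\Gamma_k)(f)|>c_0/2\text{ for some }f\in\mathcal S\},$$
with $\min\emptyset=\infty$. Then $\widehat\Gamma_k$ is regular for $k<\tau$. By (4),
$$N_k(f):=\widehat\Gamma_{k\wedge\tau}(T_{k\wedge\tau,k}f)-\Gamma_k(f)=\sum_{i=0}^kd_{i,k}(f),$$
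where
$$d_{i,k}(f)=1_{\{i\le\tau\}}\big(\widehat\Gamma_i(T_{i,k}f)-\mathbb E[\widehat\Gamma_i(T_{i,k}f)\mid\mathcal F_{i-1}]\big).$$

Fix a $\mathcal G$-measurable threshold function $\chi:\mathbb R^d\to(0,1]$. A proposal is *heavy* if its ancestor $z$ at the most recent resampling stage $s$ had $H_s(z)<\chi(z)$. All other proposals are *light*. Splitting $\widehat\Gamma_i$ accordingly and centering each part gives $d=d^{\rm lt}+d^{\rm hv}$ and $N=N^{\rm lt}+N^{\rm hv}$. Put
$$\Theta_s=1_{\{s\le\tau\}}\widehat\Gamma_{s-1}(\{H_s<\chi\})$$
at resampling stages, and $\Theta_s=0$ otherwise.

**Lemma B.2 (light and heavy contributions).** For a $\mathcal G$-measurable vector function $f$ with $\Gamma_k(\|f\|)<\infty$,
$$\mathbb E[N_k(f)\mid\mathcal G]=0,\qquad \mathbb E[\|N_k(f)\|\mid\mathcal G]\le2\Gamma_k(\|f\|),\tag{6}$$
$$\mathbb E[\|N_k^{\rm lt}(f)\|^2\mid\mathcal G]\le\frac{2(k+1)}M\max_{s\le k}\Gamma_s\big(\chi^{-1}T_{s,k}\|f\|^2\big),\tag{7}$$
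$$\sum_{i\le k}\mathbb E[\|d_{i,k}^{\rm hv}(f)\|\mid\mathcal G]\le2k\sup_z\|f(z)\|\,\max_{s\le k}\mathbb E[\Theta_s\mid\mathcal G].\tag{8}$$
The last bound holds in any norm.

**Proof.** Optional stopping, applied to $f$ and $\|f\|$, gives (6). For (7), let
$$S_i=1_{\{i\le\tau\}}\sum_{m\text{ light}}u_{i,m}^2\,(T_{i,k}\|f\|^2)(z_{i,m}).$$
Conditional independence and $\|T_{i,k}f\|^2\le T_{i,k}\|f\|^2$ bound the conditional variance of $d^{\rm lt}_{i,k}(f)$ by $\mathbb E[S_i\mid\mathcal F_{i-1}]$. This expectation equals $\Gamma_k(\|f\|^2)/M$ for $i=0$. Without resampling it is at most $S_{i-1}$, because $G_i\le1$. With resampling and $i\le\tau$, a light descendant of $z$ has weight at most $2/(M\chi(z))$. The expectation is then at most
$$\tfrac2M\widehat\Gamma_{i-1}(\chi^{-1}T_{i-1,k}\|f\|^2).$$
Apply (4) and sum the orthogonal increments.

For (8), the total heavy weight multiplied by $1_{\{i\le\tau\}}$ starts at zero. It has conditional mean at most $\Theta_i$ at a resampling stage, and cannot increase at other stages. Centering costs a factor of two. ∎

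Write $\psi(w)=\min\{\|w\|,\|w\|^2\}$. Considering which summand is larger shows that
$$\psi(w+w')\le4\|w\|^2+2\|w'\|.\tag{9}$$

**Lemma B.3 (reduction to weighted moments).** With $W_k^j=N_k(\varphi_{k,Y_{k-1}^j})$,
$$\mathcal E_n\le C\sum_{k=0}^K\sum_{f\in\mathcal S}\mathbb E\psi(N_k(f))+C\sum_{k=1}^K\sum_{j=1}^n\mathbb E\psi(W_k^j).\tag{10}$$

**Proof.** Write $W=W_k^j=(U,V)\in\mathbb R\times\mathbb R^d$. It is a function of $(Y^{1:n}_{0:k-1},\Xi)$, and $\mathbb E[V\mid Y^{1:n}_{0:k-1}]=0$ by (6). On $\{\tau>K\}$ we have $e_k^j=\lambda_kV/(1+U)$. Choose
$$\tilde e_k^j=\lambda_k\frac V{1+U}1_{\{\|W\|\le1/2\}}.$$
Then
$$\|\tilde e_k^j-\lambda_kV\|\le2\lambda_k\psi(W),\qquad \|\tilde e_k^j\|^2\le4\lambda_k^2\psi(W),\qquad 1_{\{\|W\|>1/2\}}\le4\psi(W).$$
If $\tau=k$, then $|N_k(f)|>c_0/2$ for some $f\in\mathcal S$. Thus the first sum in (10) controls $\Pr(\tau\le K)$. These estimates bound $\mathsf b$, $\mathsf v$ and $\mathsf p$ in Theorem 1. ∎

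### B.3 Proof of Theorem 2

**Part (b).** We may assume $M\ge C$. Take $\chi\equiv M^{-1/2}$. For $s\le\tau$, Lemma B.1, Jensen's inequality and $\mathcal K_s\le1$ give
$$H_s(z)\ge C^{-1}e^{-\kappa(\bar\Lambda^2+\|z\|^2)}.$$
Let $\rho=c_1\sqrt{\log M}$ with $2\kappa c_1^2\le1/4$. On $\{\bar\Lambda\le\rho\}$, we have $H_s\ge\chi$ throughout the ball of radius $\rho$. Hence $\mathbb E[\Theta_s\mid\mathcal G]\le\mathcal T(\rho)$ on that event.

Put $t=\max\{M^{-1/2},\mathcal T(\rho)\}$ and $R^2=c_2\log(1/t)$, with $c_2\le c_1^2$, so that $R\le\rho$. On $\{\max(\bar\Lambda,\Lambda_j)\le R\}$, (7)–(9) and Lemma B.1 give
$$\mathbb E[\psi(W_k^j)\mid\mathcal G]\le CKte^{\kappa R^2}\le CKt^{1/2}$$
for small $c_2$. By (5), (6) and Lemma B.1, the complementary event contributes at most
$$C\,\mathbb E\big[(1+\Lambda_j)1_{\{\max(\bar\Lambda,\Lambda_j)>R\}}\big]\le Ce^{-R^2/\kappa}\le Ct^c.$$
The two bounded functions in $\mathcal S$ satisfy the same estimates. Now apply (10).

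**Part (a).** For $\beta\ge1/\epsilon_b$, Young's inequality gives
$$\frac{\mathcal K_k(x,z')}{\mathcal K_k(x,z)}\le\exp\big(\beta\|z'\|^2+2\beta\|z\|^2+\kappa\|x\|^2/\beta\big),\tag{11}$$
with $\kappa$ independent of $\beta$. Suppose first that $v\le1/(8\beta)$, and add $e^{\beta\|z\|^2}$ to $\mathcal S$.

For $s\le\tau$, we have $\widehat\Gamma_{s-1}(G_s)\ge c_0/2$ and thus $\omega_s(e^{\beta\|z\|^2})\le C$. Integrating (11) in $z'$ and using Jensen's inequality over $j$ yields
$$H_s(z)\ge\chi(z):=C^{-1}\exp(-2\beta\|z\|^2-\kappa\bar\Lambda^2/\beta).$$
For this threshold, all $\Theta_s$ vanish. Exchanging $z$ and $z'$ in (11) and using Assumption A also gives
$$\|\varphi_{k,x}(z)\|\le C\exp(2\beta\|z\|^2+\kappa\|x\|^2/\beta).$$
Moreover,
$$\Gamma_s\big(e^{2\beta\|z\|^2}T_{s,k}e^{4\beta\|z\|^2}\big)\le\Gamma_s(e^{4\beta\|z\|^2})+\Gamma_k(e^{8\beta\|z\|^2})\le2C_1.$$
By (7), every expectation in (10) is at most $CKM^{-1}\max_j\mathbb E\exp(\kappa(\bar\Lambda^2+\Lambda_j^2)/\beta)$. Fix $\beta$ large, depending only on the schedule, so that (5) applies. This gives $\mathcal E_n\le CnK^2/M$.

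For $v>1/(8\beta)$, use part (b) with $\mathcal T(\rho)\le C_1e^{-\rho^2/v}$.

**Part (c).** The total variation bound follows from (a). For the $W_2$ bound, tag only the particle in question, labelled 1, and let $C$ depend on the grid. Use the two-element set $\mathcal S$.

By (4), all proposals lie in the ball of radius $\rho_0$ almost surely, so $\|e_k^1\|\le C$. On this ball, $\|\varphi_{k,Y^1_{k-1}}\|\le Ce^{C\Lambda_1}$, and $H_s\ge\chi:=C^{-1}e^{-C\bar\Lambda}$ for $s\le\tau$. Put
$$\mathcal V=\sum_k\|W_k^1\|^2+\sum_k\sum_{f\in\mathcal S}N_k(f)^2.$$
Then (7) gives $\mathbb E[\mathcal V\mid\mathcal G]\le Ce^{C(\Lambda_1+\bar\Lambda)}/M$.

Write $W_k^1=(U_k,V_k)$. Boundedness of $e_k^1$ and the ratio formula in Lemma B.3 imply $\|e_k^1-\lambda_kV_k\|+\|e_k^1\|^2\le C\mathcal V$. Since $\|\xi_k^1\|\le C\Lambda_1$, Taylor's formula for the density in Appendix A gives
$$\Big|\mathsf L-1-\sum_k\lambda_kV_k\cdot\xi_k^1\Big|\le Ce^{C\Lambda_1}\mathcal V.$$
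The linear term has conditional mean zero given $\mathcal G$. By Jensen's inequality and (5),
$$\operatorname{KL}\le\mathbb E\big(\mathbb E[\mathsf L\mid Y^1_{0:K}]-1\big)^2\le C/M^2,$$
where $\operatorname{KL}$ is the relative entropy of the original AECSF path of particle 1 with respect to its reference path.

The Jacobian of $D_k$ is $a_k/\sigma_k^2$ times the covariance of a law on the ball. Hence $Y_K^1$ is a $C$-Lipschitz function of $\xi^1_{1:K}$, uniformly in $Y_0^1$. Conditionally on the initial state, apply the inequality $W_2^2(\mu,\mathcal N(0,\mathbf I))\le2\operatorname{KL}(\mu\|\mathcal N(0,\mathbf I))$ of Talagrand (1996) in these noise coordinates. Averaging over the initial state proves the claim. ∎

## C TAIL COVERAGE FOR LANGEVIN PROPOSALS

This appendix proves Theorem 3. Constants may depend on the fixed model and grid, $M$ may be assumed large, and $\mathcal S$ has two elements. Assumption A holds automatically.

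### C.1 Gaussian comparison

Define
$$I(z)=\tfrac12z^\top\Sigma^{-1}z,\qquad R_k(x)=\tfrac12x^\top(a_k^2\Sigma+\sigma_k^2\mathbf I)^{-1}x.$$
With $\vartheta=\|\Sigma\|/(\|\Sigma\|+\epsilon_b)<1$, we have
$$R_k(a_kz)\le\vartheta I(z).\tag{12}$$
Fix $\vartheta<\vartheta_1<\alpha<1$. Choose $0<\varepsilon\le1/12$ so that
$$\frac{1+\varepsilon}{1-\varepsilon}\vartheta<\vartheta_1,\qquad 6\varepsilon<\vartheta_1(1-\alpha),\qquad \frac{(1-2\varepsilon)\alpha}{\vartheta_1}\ge1+12\varepsilon.\tag{13}$$
Section C.4 imposes one more upper bound on $\varepsilon$, also depending only on $(\Sigma,\epsilon_b)$.

Let $Z_{0:K}$ be an independent Markov chain with initial law $\eta_0$ and kernels $Q_k$. Dropping $\zeta$ and the functions $b$ gives a Gaussian chain $\bar Z$ with $\|Z_k-\bar Z_k\|\le C$. For small $h$, its covariances satisfy
$$\Sigma\preceq\Sigma_k\preceq\Sigma(\mathbf I-h\Sigma^{-1}/4)^{-1}\preceq(1+\varepsilon)\Sigma,$$
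because the third matrix is the stationary covariance of the linear step. Also $(\inf g)\mathcal L(Z_k)\le\Gamma_k\le\mathcal L(Z_k)$.

Put $L_k=a_k\Sigma_k(a_k^2\Sigma_k+\sigma_k^2\mathbf I)^{-1}$, and define the independent Gaussian chains
$$\bar Y^j_k=(A_k\mathbf I+B_kL_k)\bar Y^j_{k-1}+\gamma_k\xi^j_k,\qquad \bar Y_0^j=X_0^j.$$
The density of $\bar Y^j_{k-1}$ is proportional to $e^{-\bar R_k}$ for a quadratic form $\bar R_k$. We can choose $\epsilon_*$ and then $\delta_*$ so that
$$(1-\varepsilon)R_k\le\bar R_k\le(1+\varepsilon)R_k\quad\text{for all }k.\tag{14}$$
Indeed, take an eigenvalue $v$ of $\Sigma$ and let $S=a^2v+\sigma^2$. As $h,\delta\to0$, the variance in that eigendirection converges uniformly to the solution of
$$w'=2(a'/a+r^2/S)w-r^2,\qquad w(1)=1.\tag{15}$$
Since $S'=2Sa'/a+r^2$, we have $(w/S-1)'=(r^2/S)(w/S-1)$. Thus $|w/S-1|\le\epsilon_a^2v$ on $[0,1]$, which gives (14).

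Partition $\mathbb R^d$ into cubes $q$ of a fixed, sufficiently large side length. For $z\in q$,
$$\Gamma_k(q)=\exp\big(-\tfrac12z^\top\Sigma_k^{-1}z+O(1+\|z\|)\big).\tag{16}$$
Measure the proposal error by
$$\Delta_k=\sum_q\big(|\widehat\Gamma_k(q)-\Gamma_k(q)|-\tfrac12\Gamma_k(q)\big)_+.$$
For $0\le f\le1$,
$$\tfrac12\sum_q\Gamma_k(q)\inf_qf-\Delta_k\le\widehat\Gamma_k(f)\le\tfrac32\sum_q\Gamma_k(q)\sup_qf+\Delta_k.\tag{17}$$

**Lemma C.1 (conditional means in the tails).** With $\rho=1+\|x\|$,
$$\Gamma_k(F_{k,x})\ge e^{-R_k(x)-C\rho},\qquad \widehat\Gamma_{k-1}(\mathcal K_k(x,\cdot))\le e^{-(1-\varepsilon)R_k(x)+C\rho}+\Delta_{k-1}.$$
Moreover, $\|D_k(x)-L_kx\|\le C\sqrt\rho$. The same bound holds for $\widehat D_k(x)$ whenever $\Delta_k\le e^{-R_k(x)-C'\rho}$, for a suitable constant $C'$.

**Proof.** Completing the square gives
$$\tfrac12z^\top\Sigma_k^{-1}z+\frac{\|x-a_kz\|^2}{2\sigma_k^2}=E(x)+P(z-L_kx),$$
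where $P$ is a positive definite quadratic form and $(1-\varepsilon)R_k\le E\le R_k$. The error in (16) and the oscillation of $\log\mathcal K_k(x,\cdot)$ on the cube containing $z$ are both $O(\rho+\|z-L_kx\|)$. Summing in (17) and using $\inf g>0$ gives
$$\widehat\Gamma_k(F_{k,x})\ge e^{-E(x)-C\rho}-\Delta_k,$$
$$\widehat\Gamma_k\big(F_{k,x}\|z-L_kx\|1_{\{\|z-L_kx\|>t\}}\big)\le e^{-E(x)+C\rho-t^2/C}+C\rho\Delta_k.$$
Take $t$ to be a large multiple of $\sqrt\rho$ and divide. The estimates for $\Gamma_k$ are the same with $\Delta_k=0$. Completing the square with $\Sigma_{k-1}$ gives the upper bound on $\widehat\Gamma_{k-1}(\mathcal K_k(x,\cdot))$. ∎

Induction over the stages now gives
$$\|Y_k^j-\bar Y_k^j\|\le C(1+\|\bar Y^j_{0:K}\|)^{1/2}.\tag{18}$$

### C.2 Coverage by the reverse particles

Put $\Delta_s^*=\max_{k<s}\Delta_k$.

**Lemma C.2 (lower bound on selection).** There are $c_1\in(0,1]$ and an event $\Omega$, determined by $\bar Y^2,\dots,\bar Y^J$, with $\Pr(\Omega^c)\le CM^{-2}$ and the following property. On $\Omega$, at every resampling stage $s\le\tau$,
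$$e^{-\vartheta_1I(z)}\ge\max\{M^{-1},\Delta_s^*\}\quad\Longrightarrow\quad H_s(z)\ge c_1e^{-3\varepsilon I(z)}.$$

**Proof.** For $i<s$, let $x_i(z)=\mathbb E[\bar Y_i\mid\bar Y_{s-1}=a_sz]$, which is linear in $z$. Among paths ending at $a_sz$, this path minimizes the quadratic exponent of the nondegenerate Gaussian density of $\bar Y_{0:s-1}$. The minimum is $\bar R_s(a_sz)$. Therefore
$$\bar R_{i+1}(x_i(z))\le\bar R_s(a_sz).\tag{19}$$
The probability of staying within distance one of this path is at least $\exp(-\bar R_s(a_sz)-C(1+\|z\|))$.

Consider the $O((\log M)^{d/2})$ integer points within distance $\sqrt d$ of $\{\vartheta_1I\le\log M\}$. By (12)–(14), the preceding probability is at least $M^{-1+c}$ at each of them. Since $J\ge M$, Chernoff's inequality shows that the corresponding counts among particles $2,\dots,J$ all exceed half their means, except with probability $CM^{-2}$. Call this event $\Omega$.

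On $\Omega$, round any $z$ with $\vartheta_1I(z)\le\log M$ to an integer point. It follows that a fraction at least
$$\exp\big(-(1+\varepsilon)R_s(a_sz)-C(1+\|z\|)\big)\tag{20}$$
of all indices $j$ satisfy $\max_{i<s}\|\bar Y_i^j-x_i(z)\|\le C$.

Let $z$ satisfy the hypothesis of the lemma, and first suppose $\|z\|$ exceeds a large constant. For each index counted in (20), we claim
$$\|X_i^j-x_i(z)\|\le C\sqrt{\|z\|}\qquad(i<s).$$
This holds for $i=0$. If it holds for some $i\le s-2$, then (12), (14) and (19) give
$$R_{i+1}(X_i^j)\le\frac{1+\varepsilon}{1-\varepsilon}\vartheta I(z)+C\|z\|^{3/2}.$$
Since $\Delta_{i+1}\le e^{-\vartheta_1I(z)}$, the first inequality in (13) allows Lemma C.1 to be applied at $X_i^j$. For tagged and untagged particles alike,
$$X_{i+1}^j-\bar Y_{i+1}^j=(A_{i+1}\mathbf I+B_{i+1}L_{i+1})(X_i^j-\bar Y_i^j)+O(\sqrt{\|z\|}).$$
This proves the claim.

As $x_{s-1}(z)=a_sz$, we obtain $\mathcal K_s(X_{s-1}^j,z)\ge e^{-C\|z\|}$. Regularity gives $\omega_s\le C\widehat\Gamma_{s-1}$, and (12) gives $\Delta_{s-1}\le e^{-R_s(a_sz)}$. By Lemma C.1,
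$$\omega_s(\mathcal K_s(X_{s-1}^j,\cdot))\le\exp\big(-(1-\varepsilon)R_s(a_sz)+C\|z\|^{3/2}\big).$$
Substituting these estimates and (20) into (1) yields $H_s(z)\ge\exp(-2\varepsilon I(z)-C\|z\|^{3/2})$, which suffices.

For bounded $z$, the fraction (20) is bounded below. The counted indices have bounded initial states and bounded noises before stage $s$. The linear growth in Lemma B.1 then bounds $X^j_{s-1}$, and $H_s(z)\ge J^{-1}\sum_j\mathcal K_s(X^j_{s-1},z)\ge1/C$. ∎

### C.3 The mass of heavy proposals

From now on take
$$\chi(z)=\max\{c_1e^{-3\varepsilon I(z)},\ M^{-(1-\alpha)/2}\}.$$
Write $\mathbb E_1$ for expectation given the initial state and Euler noises of particle 1.

**Lemma C.3 (negligible heavy mass).** For every $s$, almost surely, $\mathbb E_1\Theta_s\le CM^{-1-12\varepsilon}$.

**Proof.** Let $\mathcal O(u)=\{z:e^{-\vartheta_1I(z)}<u\}$. By (16), the cubes meeting $\mathcal O(u)$ have total $\Gamma_k$-mass at most $Cu^{(1-2\varepsilon)/\vartheta_1}$. By (13), the first entry in the definition of $\chi$ is the larger one wherever $\vartheta_1I\le\log M$. Lemma C.2 therefore gives, on $\Omega\cap\{s\le\tau\}$,
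$$\{H_s<\chi\}\subset\mathcal O(\max\{M^{-\alpha},\Delta_s^*\}).$$

If $\Delta_s^*\le M^{-\alpha}$, then $\Theta_s\le\widehat\Gamma_{s-1}(\mathcal O(M^{-\alpha}))$. The right side has conditional mean at most $CM^{-1-12\varepsilon}$, by (4) and (13). If $\Delta_s^*>M^{-\alpha}$, then (17) and $\Delta_s^*\le3$ give $\Theta_s\le C\Delta_s^*$. Since $\Theta_s\le2$ and $\Omega$ is independent of particle 1,
$$\mathbb E_1\Theta_s\le CM^{-1-12\varepsilon}+C\sum_{k<s}\mathbb E_1\big[\Delta_k1_{\{\Delta_k>M^{-\alpha},\,k<\tau\}}\big].\tag{21}$$

We next bound the sum using earlier heavy proposals. Call a cube *near* if it meets $\{I\le4\log M\}$. There are $O((\log M)^{d/2})$ near cubes, and the union $\mathcal U$ of the others has $\Gamma_k(\mathcal U)\le CM^{-2}$. For a near cube $q$, put
$$P_i=\Gamma_k(q)+\sum_{l=0}^id_{l,k}(1_q)\ge0,\qquad P_{-1}=\Gamma_k(q).$$

For $i\le\tau$, each light weight is at most $w=2M^{-(1+\alpha)/2}$. Given $\mathcal F_{i-1}$, the light part of $\widehat\Gamma_i(T_{i,k}1_q)$ is thus a sum of independent variables in $[0,w]$, with total mean at most $P_{i-1}$. By Bernstein's inequality and a union bound, outside an event of probability at most $CM^{-2}$ given $\mathcal G$,
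$$|d_{i,k}^{\rm lt}(1_q)|\le\frac{P_{i-1}}{10(K+1)}+Cw\log M$$
for all $i\le k$ and all near $q$. Gronwall's inequality for $|P_i-\Gamma_k(q)|$ then gives
$$|N_k(1_q)|\le\tfrac12\Gamma_k(q)+Cw\log M+C\sum_{i\le k}|d_{i,k}^{\rm hv}(1_q)|.$$

Now $w(\log M)^{1+d/2}=o(M^{-\alpha})$. Summing over cubes on $\{k<\tau\}$ gives $\Delta_k\le\frac12M^{-\alpha}+C\mathcal H_k$, where
$$\mathcal H_k=\sum_{i\le k}\sum_{q\text{ near}}|d_{i,k}^{\rm hv}(1_q)|+(\widehat\Gamma_k+\Gamma_k)(\mathcal U).$$
In particular, $\Delta_k>M^{-\alpha}$ implies $\Delta_k\le2C\mathcal H_k$.

Apply (8) to the vector of near-cube indicators in the $\ell^1$ norm, and use $\Delta_k\le3$ on the exceptional event. The $k$th term in (21) is then at most $C\sum_{s'\le k}\mathbb E_1\Theta_{s'}+CM^{-2}$. Induction on $s$ completes the proof. ∎

### C.4 Proof of Theorem 3

We show that each expectation in (10) is $O(1/M)$. For $f\in\mathcal S$, this follows from (7)–(9), Lemma C.3 and $\Gamma_s(\chi^{-1})\le C$. By symmetry, it remains to treat $W_k^1$. Write $Y=Y^1_{k-1}$.

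By (18), replacing $(Y,Z_k)$ by $(\bar Y^1_{k-1},\bar Z_k)$ changes a quadratic form by at most $C(1+\|(\bar Y^1_{0:K},\bar Z_k)\|^{3/2})$. Such a term does not affect the finiteness of a Gaussian integral with a negative definite exponent. In particular, (14) gives
$$\mathbb Ee^{(1-2\varepsilon)R_k(Y)}\le C.\tag{22}$$
By (6), Lemma B.1 and (22), the event $\{R_k(Y)>4\log M\}$ contributes $O(1/M)$. On its complement, we split $W_k^1$ using (9).

**Heavy part.** On this complement, Lemma C.1 gives
$$\sup_z\|\varphi_{k,Y}(z)\|\le Ce^{(1+\varepsilon)R_k(Y)}\le CM^{12\varepsilon}e^{(1-2\varepsilon)R_k(Y)}.$$
This bound is determined by the initial state and noises of particle 1. Thus (8), Lemma C.3 and (22) give a contribution $O(1/M)$.

**Light part.** By (7), this part contributes at most
$$\frac CM\sum_{s\le k}\mathbb E\big[e^{3\varepsilon I(Z_s)}\|\varphi_{k,Y}(Z_k)\|^2\big].\tag{23}$$
Put $E_k(x,z)=\|x-a_kz\|^2/(2\sigma_k^2)$. Lemma C.1 gives
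$$\|\varphi_{k,x}(z)\|\le\exp\big(R_k(x)-E_k(x,z)+C(1+\|x\|+\|z\|)\big).$$
Hence $\mathbb E\|\varphi_{k,Y}(Z_k)\|^{2p}<\infty$ whenever the quadratic form
$$(1-\varepsilon)\big(I(z)+R_k(x)\big)+2p\big(E_k(x,z)-R_k(x)\big)$$
is positive definite.

At $\varepsilon=0$ and $p=1$, this form equals $[I+E_k-R_k]+E_k$. The bracket is nonnegative because $R_k(x)=\min_z(I(z)+E_k(x,z))$. If $E_k=0$, the bracket is at least $(1-\vartheta)I(z)$ by (12). The form is therefore positive definite, uniformly over the compact set $(a_k,\sigma_k^2)\in[0,1]\times[\epsilon_b,1]$.

It remains positive definite for some $p>1$ and all small $\varepsilon$, with these choices depending only on $(\Sigma,\epsilon_b)$. Require also $3\varepsilon p/(p-1)\le1/2$. Hölder's inequality then bounds (23) by $C/M$. ∎

## D REFERENCE ERROR

**Proof of Corollary 4.** Since $\Gamma_k=g^{\varrho_k}\pi^f$, the function $D_k$ is the exact posterior conditional mean. Draw $Z\sim\pi^a$ and run the forward noising process from $Z+\mathcal N(0,\epsilon_b\mathbf I)$. Let $X_k^*$ be its value at $\theta_{k+1}$, and put $t_k=a_k^2/\sigma_k^2$.

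Given $(Z,X^*_{k-1})$, the variable $X_k^*$ is Gaussian with mean $A_k^*X_{k-1}^*+B_k^*Z$ and covariance $\gamma_k^{*2}\mathbf I$, where
$$A_k^*=\frac{a_k\sigma_{k+1}^2}{a_{k+1}\sigma_k^2},\qquad B_k^*=a_{k+1}\Big(1-\frac{t_k}{t_{k+1}}\Big),\qquad \gamma_k^{*2}=\sigma_{k+1}^2\Big(1-\frac{t_k}{t_{k+1}}\Big).$$
These differ from $A_k,B_k,\gamma_k^2$ by $O(\delta_k^2)$. Also $\gamma_k^{*2}\ge c\delta_k$ and $B_k^{*2}/\gamma_k^{*2}=t_{k+1}-t_k$.

Let $m(t)$ be the minimum mean-square error for estimating $Z$ from $\sqrt tZ+\xi$. It is nonincreasing and at most $m_2$. The mutual information between these two variables has derivative $m(t)/2$ (Guo et al., 2005). The conditional differential entropy of $X_k^*$ given $X_{k-1}^*$ is therefore
$$\frac d2\log(2\pi e\gamma_k^{*2})+\frac12\int_{t_k}^{t_{k+1}}m(t)\,dt.$$
The mean squared distance of $X_k^*$ from $A_kX^*_{k-1}+B_kD_k(X^*_{k-1})$ is $d\gamma_k^{*2}+B_k^{*2}m(t_k)+O(\delta_k^4)$. Thus the expected relative entropy of the exact transition with respect to the Euler transition is
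$$\frac12\int_{t_k}^{t_{k+1}}\big(m(t_k)-m(t)\big)\,dt+O(\delta_k^2).$$

These terms sum to at most $C\delta$. By convexity, the initial relative entropy is at most $\epsilon_a^2m_2/2$. The chain rule, Pinsker's inequality and the triangle inequality finish the proof. ∎

## E LOWER-BOUND CONSTRUCTIONS

In all three constructions, $Q_k$ is the identity for $k<K$. Constants other than $\kappa,\kappa_1$ may depend on the grid. Let $O^j$ solve (2) with conditional mean zero. It is a centered Gaussian chain with coordinate variances at most $\kappa$. By (15) with $v=0$, the coordinate variance $u$ of $O^j_{K-1}$ tends to $\epsilon_b$ as $\delta\to0$. In this limit, $A_K\to1$ and $B_K\to0$.

**Proof of Theorem 5(a).** Start all proposals at zero, and let $Q_K(z,\cdot)$ be uniform on $\{-1,1\}$. All weights remain $1/M$, and $X_{K-1}^j=Y_{K-1}^j=O_{K-1}^j$. If $\bar z$ is the mean of the final proposals, then
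$$\widehat D_K(x)=\frac{t(x)+\bar z}{1+t(x)\bar z},\qquad D_K(x)=t(x):=\tanh(a_Kx/\sigma_K^2).$$

Given $\bar z$, the signs of the $X_K^j$ are independent with a common mean $m(\bar z)$. The function $m$ is odd and increasing, with $m'(0)>0$, so $|m(\bar z)|\ge c|\bar z|$. The reference signs are independent and fair.

Put $y=\operatorname{artanh}m(\bar z)$. At a sign vector with sum $S$, the ratio of actual to reference probabilities is $\mathbb E[\cosh(Sy)/\cosh^ny]$. For integer $S$, we have $\cosh(Sy)\le(\cosh y)^{S^2}$. If $S^2\le n/2$, the ratio is therefore at most
$$\mathbb E\big(1-m(\bar z)^2\big)^{n/4}\le\mathbb Ee^{-cn\bar z^2}\le1-c\min\{1,n/M\}.$$
The last step uses the Paley–Zygmund bound $\Pr(\bar z^2\ge1/(2M))\ge1/12$. The reference probability of $S^2\le n/2$ is positive for every $n\ge2$ and has a positive limit. This proves the first claim.

For one member, let $\Phi_s(\bar z)=\mathbb E[\cos(sX_K^1)\mid\bar z]$. It is bounded and smooth near zero. Symmetry and $\mathbb E\bar z^4\le3/M^2$ give
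$$\mathbb E\cos(sX_K^1)-\mathbb E\cos(sY_K^1)=\frac{\Phi_s''(0)}{2M}+O(M^{-2}).$$
With $O=O^1_{K-1}$ and $t=t(O)$, expansion at $s=0$ yields
$$\Phi_s''(0)=s^2B_K\,\mathbb E\big[(1-t^2)\big(2A_KOt-B_K(1-3t^2)\big)\big]+O(s^4).$$
The expectation is positive for small $\delta$. Fix a small $s>0$. Since $\cos(s\,\cdot)$ is bounded and Lipschitz, both lower bounds follow. ∎

**Proof of Theorem 5(b).** Put $b=\kappa_1\sqrt{\log M}$. Place a fraction $w\le1/2$ of the initial proposals at $b$ and the rest at zero. Let $Q_K$ send $z$ to $\min\{|z|,1\}$.

Choose $\kappa_1$ large, depending only on the schedule. Since $J\le M$, the event $\max_{j,k}|O_k^j|\le\epsilon_ab/8$ then has probability $1-O(1/M)$. Moreover,
$$\frac{\mathcal K_k(x,b)}{\mathcal K_k(x,0)}\le e^{-\epsilon_a^2b^2/4}\le M^{-3}\qquad(|x|\le\epsilon_ab/4).$$
On this event, $X_1^j=O_1^j+O(M^{-2})$, and $Y_k^j=O_k^j+O(M^{-2})$ for $k<K$.

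At stage 2, the proposals at $b$ have total selection probability at most $M^{-3}$. Except with probability $M^{-2}$, none survives, and all later estimated conditional means vanish. Hence $\Pr(X_K^1>0)=\frac12+O(1/M)$.

The reference retains $\Gamma_K=(1-w)\delta_0+w\delta_1$. Thus $D_K\ge0$ everywhere and $D_K\ge cw$ on $[-2,2]$. Since $(O_{K-1}^1,O_K^1)$ is a nondegenerate centered Gaussian vector,
$$\Pr(Y_K^1>0)\ge\Pr\big(O_K^1+cw1_{\{|O_{K-1}^1|\le1\}}>CM^{-2}\big)-C/M\ge\tfrac12+cw-C/M.$$
Therefore $\mathcal E_1^{\rm end}\ge cw-C/M$.

Take $w=\lfloor Me^{-b^2/v}\rfloor/M$ with $v>\kappa:=\kappa_1^2$, or $w=\lfloor Mb^{-p}\rfloor/M$. These choices give the stated moments and lower bounds. Assumption A holds with $c_0=1/2$. ∎

**Proof of Theorem 5(c).** Start all proposals at zero, and take $Q_K(z,\cdot)=\mathcal N(0,\mathbf I_d)$. The final proposals are independent of $O=O^1_{K-1}\sim\mathcal N(0,u\mathbf I_d)$. If $M\le e^{c_*d}$ with $c_*$ small, Gaussian tail bounds show that, with probability tending to one,
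$$\max_m\langle O,z_{K,m}\rangle\le\|O\|\sqrt{3c_*d},\qquad \max_m\|z_{K,m}\|^2\le2d.$$
The estimated conditional mean is a convex combination of these proposals. For $A_K>0$, it follows that
$$\|X_K^1\|^2/d\le A_K^2u+2A_KB_K\sqrt{3c_*u}+2B_K^2+\gamma_K^2+o_{\Pr}(1).$$

With $L=a_K/(a_K^2+\sigma_K^2)$, the reference satisfies $\|Y_K^1\|^2/d\to(A_K+B_KL)^2u+\gamma_K^2$ in probability. This limit exceeds the deterministic part of the preceding bound by at least
$$2B_K\big(A_KLu-A_K\sqrt{3c_*u}-B_K\big),$$
which is positive for small $\delta$ and $c_*$. The squared norm therefore separates the two endpoint laws. ∎
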